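\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\Lag}{\mathcal{L}}

\begin{document}

\title{Minimal norm selection by Tikhonov regularized inertial primal-dual dynamics without growth restrictions on the time scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the second-order primal-dual system of Sun, He and Long for convex-concave bilinear saddle point problems, with damping $\alpha/t^q$, Tikhonov parameter $c/t^p$ and nondecreasing time scaling $\beta$. Their strong convergence theorem bounds both $\beta$ and $\dot\beta/\beta$ from above and gives convergence along a sequence of times. We remove both bounds and prove, in Hilbert spaces, that the whole trajectory converges strongly to the minimal norm saddle point as soon as $\liminf c\,t^{1+q-p}\beta(t)>\alpha p$. For Lipschitz gradients and a coupling operator with closed range, any positive lower limit suffices. This condition is sharp: no lower bound on $\beta$ of smaller order suffices, even on the real line and even if $\int^{+\infty}t^{q-p}\beta(t)dt=+\infty$. In particular, selection is guaranteed for every nondecreasing $\beta$ if and only if $p\le 1+q$. We also estimate the duality gap on bounded sets and the distance to the Tikhonov curve. The proofs rest on a residual function whose decay inequality does not involve $\dot\beta$.
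\end{abstract}

\section{Introduction}

Many models in imaging, learning and constrained optimization take the form
\begin{equation}\label{PD}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Lag(x,y):=f(x)+\ip{Kx}{y}-g(y).
\end{equation}
Throughout, $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces, $K:\mathcal X\to\mathcal Y$ is linear and bounded, and $f,g$ are convex and continuously differentiable. The set $\Omega$ of saddle points is assumed nonempty, and $\bar z=\mathrm{Proj}_\Omega0$ is the minimal norm solution.

He, Hu and Fang \cite{HHF} derived primal-dual gap estimates for a second-order system for \eqref{PD} with damping, scaling and extrapolation. In order to select $\bar z$, Sun, He and Long \cite{SHL} added Tikhonov terms and considered
\begin{equation}\label{dyn}
\begin{cases}
\ddot x+\frac{\alpha}{t^q}\dot x+\beta(t)\Big(\nabla_x\Lag\big(x,y+\frac{t^q}{\alpha-1}\dot y\big)+\frac{c}{t^p}x\Big)=0,\\[3pt]
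\ddot y+\frac{\alpha}{t^q}\dot y-\beta(t)\Big(\nabla_y\Lag\big(x+\frac{t^q}{\alpha-1}\dot x,y\big)-\frac{c}{t^p}y\Big)=0,
\end{cases}\qquad t\ge t_0>0.
\end{equation}
We keep their standing assumptions: $\alpha>1$, $0<q<1$, $p,c>0$, and $\beta$ is positive, nondecreasing and $C^1$. Their strong convergence theorem \cite[Theorem 4.1]{SHL} is set in finite dimensions and assumes
\begin{equation}\label{old}
\frac{\dot\beta(t)}{\beta(t)}\le\frac{\alpha-1}{t^q}-\frac Mt,\qquad
\int_{t_0}^{+\infty}t^{-q-p}\beta(t)dt<+\infty,\qquad
t^{M-p}\beta(t)\to+\infty,
\end{equation}
where the proof takes $0<M\le 2\alpha q/(2\alpha-1)<2q$. For $z=(x,y)$, it asserts that $\liminf\|z(t)-\bar z\|=0$. The full limit is asserted when $z(t)$ eventually stays on one side of the sphere of radius $\|\bar z\|$ about the origin.

This condition on the trajectory has since been removed for several related systems. Sun, He and Long \cite{SHL2} did so with Hessian-driven damping and power scalings. Zhang and Zhang \cite{ZZ} treated the extrapolation $\theta t$ by following the regularized saddle point; they impose a condition on its motion and require $\theta t\dot\beta<(1-2\theta)\beta$. Li and Xiao \cite{LX} handled nonlinear couplings with damping $\alpha/t$, a Hessian-driven term and regularization $c/t^2$, without time scaling. For linear constraints, Ma, Li and Xiao \cite{MLX} allow slow damping and general scalings with $\limsup t^q\dot\beta/\beta<1$. For unconstrained minimization, the critical line $p=1+q$ is treated in \cite{Ball}.

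All of these saddle point results restrict the growth of $\beta$. The usual energy contains the term $t^{2q}\beta(t)(\Lag(x,y^*)-\Lag(x^*,y))$, whose derivative is out of control when $\beta$ rises quickly. For $K=0$ one can use the mechanical energy instead, but for $K\ne0$ it is not monotone. We show that no growth restriction is needed for \eqref{dyn}, and we determine how large $\beta$ must then be. Put
\[
\ell:=\liminf_{t\to+\infty}c\,t^{1+q-p}\beta(t)\in[0,+\infty].
\]
Our contributions are the following.
\begin{itemize}
\item[(a)] If $\ell>\alpha p$, every trajectory converges strongly to $\bar z$ (Theorem \ref{main}). Thus the first two conditions in \eqref{old} and the condition on the trajectory are dropped, and $M$ is raised to the optimal value $1+q$. The scaling may grow arbitrarily fast, or alternate between plateaus and arbitrarily steep rises.
\item[(b)] If $\nabla f,\nabla g$ are Lipschitz and $K$ has closed range, which is automatic in finite dimensions, then $\ell>0$ suffices. No lower bound on $\beta$ of order $o(t^{p-1-q})$ can replace this condition, and neither can $\int^{+\infty}t^{q-p}\beta(t)dt=+\infty$ (Example \ref{ex2}).
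\item[(c)] In both cases the primal-dual gap is $o(t^{-p})$, and the duality gap on bounded sets has the optimal order $\mathcal O(t^{-p})$. The same proof improves the fast rates of \cite{SHL} for power scalings (Corollary \ref{power}).
\end{itemize}

Our main tool is Proposition \ref{key}, an inertial counterpart of the residual estimates for first-order Tikhonov flows in \cite{CPS,BN}. Three other ingredients are borrowed. Averaging gradients to obtain an approximate subgradient is familiar from ergodic complexity analysis \cite{MS}. The energy in Lemma \ref{energy} is a renormalization of the one in \cite{HHF,SHL}. The use of weak cluster points to control $\ip{\bar z}{z-\bar z}$ follows \cite{CPS,LX}.

Section 2 reformulates the system and introduces the residual. Section 3 proves its decay and the rates for the values. Strong convergence is established in Section 4, and Section 5 contains two counterexamples.

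\section{Preliminaries}

On $\mathcal X\times\mathcal Y$ set $F(z)=f(x)+g(y)$ and $Sz=(K^*y,-Kx)$. Then $S^*=-S$, and $\Omega$ is the zero set of the maximally monotone operator $\nabla F+S$. For $\zeta=(\tilde x,\tilde y)$ let
\[
G(z,\zeta):=\Lag(x,\tilde y)-\Lag(\tilde x,y)=F(z)-F(\zeta)+\ip{S\zeta}{z}.
\]
A point $z$ lies in $\Omega$ if and only if $G(z,\cdot)\le0$. We write
\[
\Phi(z):=G(z,\bar z)=F(z)-F(\bar z)-\ip{\nabla F(\bar z)}{z-\bar z}\ge0 .
\]
Each $z^*\in\Omega$ satisfies $\Phi(z^*)=0$, hence $\nabla F(z^*)=\nabla F(\bar z)$ and $G(\cdot,z^*)=\Phi$. So $\Phi$ is the primal-dual gap of \cite{SHL}. It can vanish outside $\Omega$, for instance when $f=g=0$, and for this reason we also estimate $G(z,\cdot)$ on bounded sets.

For $\eps>0$ let $z_\eps$ be the zero of $\nabla F+S+\eps\,\mathrm{Id}$. Monotonicity gives $\|z_\eps\|\le\|\bar z\|$, and $z_\eps\to\bar z$ strongly as $\eps\to0$ by \cite[Theorem 23.44]{BC}.

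A trajectory is a global $C^2$ solution of \eqref{dyn}. For Lipschitz gradients, the Cauchy--Lipschitz theorem gives exactly one for each initial condition. We use the time
\[
s=\frac{\alpha-1}{1-q}\,t^{1-q},
\]
denote $d/ds$ by a prime, and put $v=z'=\frac{t^q}{\alpha-1}\dot z$ and $u=z-\bar z$. Then \eqref{dyn} becomes
\begin{equation}\label{sys}
m(v'+\gamma v)+\nabla F(z)+S(z+v)+\eps z=0,
\end{equation}
where
\[
m=\frac{(\alpha-1)^2}{t^{2q}\beta(t)},\qquad \eps=\frac c{t^p},\qquad \gamma=1+\kappa,\qquad \kappa=\frac{1-qt^{q-1}}{\alpha-1}.
\]
With $k=p/(1-q)$ we have $m'\le0$, $\kappa'\ge0$ and
\begin{equation}\label{dict}
\eps'=-\frac ks\eps,\qquad
\liminf_{s\to+\infty}\frac{s\eps}{\gamma m}=\frac{k\ell}{\alpha p},\qquad
\frac{\eps}{m}\,ds=\frac{c\,t^{q-p}\beta(t)}{\alpha-1}\,dt .
\end{equation}
Fix $s_0\ge1$ so large that on $[s_0,+\infty)$ we have $m\le1$, $\kappa\ge\frac1{2(\alpha-1)}$, and $\kappa m$ is nonincreasing. The letter $C$ denotes positive constants that may change from line to line. They are independent of time and of the parameters $\eta,a,B$ used below. We write $A_1\asymp A_2$ if $A_1/C\le A_2\le CA_1$.

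Given a trajectory, define an averaged gradient $\xi$ and a scalar $e$ by
\[
\xi'+\xi=\nabla F(z),\quad \xi(s_0)=\nabla F(z(s_0)),\qquad e'+e=\ip{\xi'}{v},\quad e(s_0)=1,
\]
and set
\[
R=\xi+Sz+\eps z,\qquad P=R+mv,\qquad H=e+\tfrac m2\|v\|^2 .
\]
The next lemma shows that $(R,e)$ measures the optimality of $z$, and that $F$ and $S$ disappear from the equations for $P$ and $H$.

\begin{lemma}\label{cert}
For all $s\ge s_0$ and all $\zeta$, we have $e>0$ and
\begin{align}
F(\zeta)&\ge F(z)+\ip{\xi}{\zeta-z}-e,\label{sub}\\
G(z,\zeta)&\le\ip{R-\eps z}{z-\zeta}+e,\label{gap}\\
\eps\|z-z_\eps\|^2&\le\ip{R}{z-z_\eps}+e.\label{track}
\end{align}
Moreover,
\begin{equation}\label{PH}
P'=-P-(\kappa m-m'-\eps)v+\eps'z,\qquad
H'=-e-\ip Pv-\big(\kappa m-\tfrac{m'}2\big)\|v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi=F(\zeta)-F(z)-\ip\xi{\zeta-z}+e$. By convexity, $\psi(s_0)\ge1$ and
\[
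\psi'+\psi=F(\zeta)-F(z)-\ip{\nabla F(z)}{\zeta-z}\ge0 .
\]
Hence $\psi>0$. This gives \eqref{sub} and, with $\zeta=z(s)$, also $e(s)>0$. Since $\ip{S\zeta}z=\ip{Sz}{z-\zeta}$, \eqref{gap} follows. Adding \eqref{sub} at $\zeta=z_\eps$ to the gradient inequality at $z_\eps$ gives $\ip{\xi-\nabla F(z_\eps)}{z-z_\eps}\ge-e$. This is \eqref{track}, because $\xi-\nabla F(z_\eps)=R-(S+\eps)(z-z_\eps)$.

Finally, \eqref{sys} yields $R'=-R-m(v'+\gamma v)+\eps v+\eps'z$, and therefore
\[
e'+e=\ip{R'-Sv-\eps v-\eps'z}{v}=-\ip{R+m(v'+\gamma v)}v .
\]
Substituting $R=P-mv$ in these two identities gives \eqref{PH}.
\end{proof}

\section{Convergence rates of the values}

We begin with an estimate that holds for every nondecreasing $\beta$. Put
\[
\sigma:=\frac{\eps}{\gamma m+(2+1/\kappa)\eps}\asymp\frac{\eps}{m+\eps}.
\]

\begin{proposition}\label{key}
Along every trajectory there is a locally Lipschitz function $J>0$ such that $J^2\asymp\|P\|^2+(m+\eps)H$ and, for almost all large $s$,
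\begin{equation}\label{Jineq}
J'\le-\Big(1-\frac Cs\Big)\sigma J+3\|\bar z\|\,|\eps'| .
\end{equation}
\end{proposition}

\begin{proof}
Let $\lambda_0=\kappa m+\eps$, $\theta=\min\{m/\eps,2\}$ and $\mu=m-\eps\theta=(m-2\eps)_+$. Define
\[
E_\lambda=\frac{\|P\|^2}{2\lambda}+H,\qquad
N=\min_{\lambda\ge\lambda_0}(\mu+\lambda)E_\lambda,\qquad
J=\sqrt{2N\exp\theta}.
\]
As $H>0$, the minimum is attained at $\lambda=\max\{\lambda_0,\|P\|\sqrt{\mu/(2H)}\}$. This value is locally bounded in $s$, so $N$ is locally a minimum of uniformly Lipschitz functions. With $N_0=\frac12\|P\|^2+\lambda_0H$ we have $N_0\le N\le(1+1/\kappa)N_0$, which gives the stated size of $J$.

Fix $s$ at which $N$ and $\theta$ are differentiable. Let $\lambda$ be the minimizer at this time, $E=E_\lambda$ and $\omega=-P/\lambda$. Optimality gives $2H\ge\mu\|\omega\|^2$, that is,
\begin{equation}\label{opt}
2E\ge(\mu+\lambda)\|\omega\|^2,\quad\text{with equality if }\lambda>\lambda_0 .
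\end{equation}

\emph{Step 1: differentiation.} With $\lambda$ frozen, \eqref{PH} gives
\[
E_\lambda'=-D+m'\big(\tfrac12\|v\|^2-\ip\omega v\big)+|\eps'|\ip\omega z,
\]
where
\[
D=e+\kappa m\|\omega-v\|^2+\eps\|\omega\|^2+(\lambda-\lambda_0)\ip{\omega}{\omega-v}.
\]
Since $m'\le0$, the term containing $m'$ is at most $-\frac{m'}2\|\omega\|^2$, and by \eqref{opt} this is at most $-m'E/(\mu+\lambda)$. Since $\lambda_0$ is nonincreasing, the frozen $\lambda$ remains admissible at later times. Hence $N'\le\mu'E+(\mu+\lambda)E_\lambda'$, and so
\begin{equation}\label{N1}
N'\le-(\eps\theta)'E-(\mu+\lambda)D+(\mu+\lambda)|\eps'|\ip\omega z .
\end{equation}

\emph{Step 2: dissipation.} We claim that
\begin{equation}\label{D}
D\ge e+\kappa m\|\omega-v\|^2\qquad\text{and}\qquad D\ge2\sigma E .
\end{equation}
If $\lambda=\lambda_0$, the first inequality is clear. Also $D-e\ge\eps\|\omega\|^2$, while minimization over $\omega$ gives $D-e\ge\kappa m\eps\|v\|^2/\lambda_0$. Averaging these bounds with weights $\kappa/\gamma$ and $1/\gamma$, we get
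\[
D-e\ge\frac{2\kappa\eps}{\gamma\lambda_0}(E-e)\ge2\sigma(E-e).
\]
This suffices, because $2\sigma\le1$.

If $\lambda>\lambda_0$, then $\mu=m-2\eps>0$ and $m\|v\|^2\le2H=\mu\|\omega\|^2$. Thus $\|v\|\le(1-\eps/m)\|\omega\|$ and $\ip\omega{\omega-v}\ge\frac\eps m\|\omega\|^2$. The first inequality follows, and
\[
D\ge\frac{\eps}{\gamma m}(\gamma m+\lambda-\lambda_0)\|\omega\|^2
\ge\frac\eps{\gamma m}(\mu+\lambda)\|\omega\|^2=\frac{2\eps}{\gamma m}E\ge2\sigma E .
\]

\emph{Step 3: the last term of \eqref{N1}.} We have $(m+\lambda)\omega=-R+m(\omega-v)$. By \eqref{track},
\[
(m+\lambda)\ip\omega{z-z_\eps}\le e-\eps\|z-z_\eps\|^2+m\|\omega-v\|\|z-z_\eps\|
\le e+\frac{m^2}{4\eps}\|\omega-v\|^2 .
\]
Consequently $|\eps'|\ip\omega{z-z_\eps}\le\frac ks\big(e+\frac m4\|\omega-v\|^2\big)\le CD/s$. In addition, \eqref{opt} gives $(\mu+\lambda)\ip\omega{z_\eps}\le\|\bar z\|\sqrt{2N}$.

\emph{Step 4: the first term of \eqref{N1}.} The function $\eps\theta=\min\{m,2\eps\}$ is nonincreasing, and $E\le N/\lambda_0$. If $\theta(s)=2$, then $\theta'(s)=0$ and $-(\eps\theta)'/\lambda_0=2k\eps/(s\lambda_0)$. If $\theta(s)<2$, then $\sigma\asymp1$ and $-(\eps\theta)'/\lambda_0\le-(\eps\theta)'/\eps\le-\theta'+2k/s$. In both cases $-(\eps\theta)'E\le(-\theta'+C\sigma/s)N$.

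Inserting these estimates in \eqref{N1}, we obtain for large $s$
\[
N'+\theta'N\le-2\Big(1-\frac Cs\Big)\sigma N+\|\bar z\|\,|\eps'|\sqrt{2N}.
\]
Since $\exp(\theta/2)\le3$, this proves \eqref{Jineq}.
\end{proof}

We will use two consequences repeatedly. First,
\begin{equation}\label{size}
\|P\|+\|R\|+m\|v\|\le CJ,\qquad e\le H\le\frac{CJ^2}{m+\eps},\qquad \|z-z_\eps\|\le\frac{CJ}\eps,
\end{equation}
where the last bound comes from \eqref{track}. Second, for large $s$ and $\tau\ge s$,
\begin{equation}\label{Jint}
J(\tau)\le J(s)\exp\Big(-\frac12\int_s^\tau\sigma\Big)+3\|\bar z\|\eps(s).
\end{equation}

To state the rates, let
\[
\rho_\nu(t):=\frac1{t^p}+\frac1{t^\nu\beta(t)}.
\]
We call $\rho_\nu$ \emph{doubling} if $\rho_\nu(t)=\mathcal O(\rho_\nu(2t))$. This holds whenever $\liminf t^{\nu-p}\beta(t)>0$, however irregular $\beta$ may be, since then $\rho_\nu\asymp t^{-p}$. It also holds if $\beta(2t)=\mathcal O(\beta(t))$. We consider three alternative assumptions, each with its own exponent $\nu$.
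\begin{itemize}
\item[(A1)] $\nu=1+q$ and $\ell>\alpha p$.
\item[(A2)] $\nu=1+q$, $\rho_\nu$ is doubling, $\nabla f$ and $\nabla g$ are Lipschitz, and $K$ has closed range.
\item[(A3)] $\nu=(1+3q)/2$ and $\rho_\nu$ is doubling.
\end{itemize}

\begin{theorem}\label{rates}
Let $z=(x,y)$ be a trajectory of \eqref{dyn}, and assume \textup{(A1)}, \textup{(A2)} or \textup{(A3)}. Then $z$ is bounded, $J=\mathcal O(\rho_\nu(t))$, and for every bounded set $\mathcal B\ni\bar z$,
\[
\sup_{(\tilde x,\tilde y)\in\mathcal B}\big(\Lag(x(t),\tilde y)-\Lag(\tilde x,y(t))\big)=\mathcal O(\rho_\nu(t)),\qquad
\|\dot z(t)\|=\mathcal O\big(t^q\beta(t)\rho_\nu(t)\big).
\]
\end{theorem}

The proof needs two lemmas. Put $\delta=1$ under (A1) or (A2), $\delta=\frac12$ under (A3), and
\[
W=\eps+\frac m{s^\delta}\asymp\rho_\nu(t),\qquad X=\frac JW .
\]
In all three cases $W$ is decreasing and $W(s)\le CW(8s)$.

For $B\ge0$ define $h=\frac12\|z\|^2-\frac12\|\bar z\|^2=\ip{\bar z}u+\frac12\|u\|^2$ and
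\[
Q=\tfrac12\|u+v\|^2+\tfrac\kappa2\|u\|^2,\qquad \Psi=\Phi(z)+\eps(h+B),\qquad V=mQ+\Psi .
\]
Equation \eqref{sys} can be written as $m(v'+\gamma v)+\nabla\Phi(z)+S(u+v)+\eps z=0$. We take its inner product with $u+v$ and use $\ip{\nabla\Phi(z)}u\ge\Phi(z)$ and $\ip zu=h+\frac12\|u\|^2$. This gives
\begin{equation}\label{V}
V'\le m'Q+\tfrac12\kappa'm\|u\|^2-\mathcal D+\eps B+\eps'(h+B),\qquad
\mathcal D:=\kappa m\|v\|^2+\Psi+\tfrac\eps2\|u\|^2 .
\end{equation}
If $\Psi\ge0$, then for a constant $c_0>0$ depending only on $\alpha$,
\begin{equation}\label{coer}
\tfrac12\kappa'm\|u\|^2\le\frac{\kappa'}\kappa V,\qquad \mathcal D\ge2c_0\min\{\eps/m,1\}\,V .
\end{equation}
For $\eta\in(0,1)$ put
\[
m_\eta=\max\{m,\eps/\eta\},\qquad \chi=\frac\eps{m_\eta}=\min\{\eps/m,\eta\},\qquad U=\frac V{\kappa m_\eta}.
\]
Given a starting time $a$, we write $U^*(s)$ and $X^*(s)$ for the maxima of $U$ and $X$ on $[a,s]$. The first lemma bounds the energy in terms of the residual.

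\begin{lemma}\label{energy}
Suppose that $W(s)\le CW(8s)$. Let $\eta\in(0,1)$, let $a$ be large enough in terms of $\eta$, and suppose that $h+B\ge0$ on $[a,+\infty)$. Then, for $s\ge a$,
\begin{align}
U(s)&\le U(a)\exp\Big(-c_0\int_a^s\chi\Big)+C\Big(B+\eta X^*(s)\sqrt{U^*(s)}+\eta^2X^*(s)^2\Big),\label{U1}\\
U^*(s)&\le2U(a)+C\big(B+\eta^2X^*(s)^2\big).\label{U2}
\end{align}
\end{lemma}

\begin{proof}
Take $a\ge\max\{\eta^{-2},k/(c_0\eta)\}$. By \eqref{V} and \eqref{coer}, at almost every $\tau\in[a,s]$,
\[
U'\le-2c_0\chi U+CB\chi+\frac1\kappa\Big(\frac{m'Q}{m_\eta}+V\Big(\frac1{m_\eta}\Big)'\Big).
\]
Where $m\le\eps/\eta$, the last term is at most $kU/\tau\le c_0\chi U$, and $\chi'=0$ almost everywhere.

Where $m>\eps/\eta$, the last term equals $\Psi(1/m)'/\kappa$. There we have $\|u\|^2\le2U$ and $W/m\le2\eta$, so \eqref{gap} and \eqref{size} give
\[
\Psi\le\eps B+\ip Ru+e\le AW,\qquad A:=B+C\Big(X^*(s)\sqrt{U^*(s)}+\eta X^*(s)^2\Big).
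\]
If $m\tau^{-\delta}\le\eps$, then $W(1/m)'\le2\eps(1/m)'=2(\chi'+k\chi/\tau)$. Otherwise $W\le2m\tau^{-\delta}$, and $|W'|\ge|m'|\tau^{-\delta}$ gives $W(1/m)'\le4|W'|/(\tau^\delta W)$. As $\chi'+k\chi/\tau=\eps(1/m_\eta)'\ge0$, in all cases
\[
U'+c_0\chi U\le CB\chi+CA\Big(\chi'+\frac{k\chi}\tau+\frac{|W'|}{\tau^\delta W}\Big).
\]
We integrate against $\mathcal E(\tau)=\exp(-c_0\int_\tau^s\chi)\le1$. We have $\int_a^s\chi\mathcal E\le1/c_0$, and integration by parts gives $\int_a^s\chi'\mathcal E\le\chi(s)\le\eta$. Finally,
\[
\int_a^{+\infty}\frac{|W'|}{\tau^\delta W}d\tau\le\sum_{i\ge0}(8^ia)^{-\delta}\log\frac{W(8^ia)}{W(8^{i+1}a)}\le Ca^{-\delta}\le C\eta .
\]
The right-hand side therefore contributes at most $C(B+\eta A)$, which proves \eqref{U1}. Taking the maximum over $[a,s]$ and applying Young's inequality gives \eqref{U2}.
\end{proof}

The second lemma bounds the residual in terms of $\|u\|$.

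\begin{lemma}\label{window}
Assume \textup{(A2)} or \textup{(A3)}. There is $\Lambda>0$ such that, for all large $s$,
\[
X(8s)\le\frac12X(s)+
\begin{cases}
C&\text{if }m(4s)\le s\eps(s)/\Lambda,\\
C\big(1+\max_{[s,4s]}\|u\|\big)&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
\textbf{Case I}: $m(4s)\le s\eps(s)/\Lambda$. For $s\ge\Lambda$ we have $\sigma\ge\Lambda/(Cs)$ on $[4s,8s]$, with $C$ independent of $\Lambda$. By \eqref{Jint}, $X(8s)\le C\exp(-\Lambda/C)X(s)+C$. We fix $\Lambda$ so that the coefficient of $X(s)$ is at most $\frac12$.

\textbf{Case II}: $m(4s)>s\eps(s)/\Lambda$. Let $I=[s,4s]$ and $\bar m=m(s)$. Then
\[
\bar ms^{-\delta}\le W(s)\le CW(4s)\le Cm(4s)s^{-\delta}.
\]
So $m\asymp\bar m$ and $\eps\le C\bar m/s$ on $I$, and $\int_I|m'|\le\bar m$. Put
\[
d=1+\max_I\|u\|,\qquad j=J(s)+\frac{d\bar m}s,\qquad Z=jd+\frac{j^2}{\bar m}.
\]
By \eqref{Jint}, \eqref{size} and \eqref{gap}, we have $J+\eps\|z\|\le Cj$ and $\Phi(z)+H\le CZ$ on $I$.

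Let $w=P+\kappa mv$. For $N_0=\frac12\|P\|^2+\lambda_0H$, the equations \eqref{PH} give
\[
N_0'\le-\|w\|^2-\lambda_0e+m'\ip Pv+\eps'\ip Pz .
\]
Integrating over $I$, we get
\begin{equation}\label{we}
\int_I\big(\|w\|^2+\bar me\big)\le Cj^2 .
\end{equation}
Since $J^2\le C(\|w\|^2+\bar me+\bar m^2\|v\|^2)$ on $I$, it follows that
\begin{equation}\label{minJ}
s\min_IJ^2\le C\Big(j^2+\bar m\int_Im\|v\|^2\Big).
\end{equation}

Under (A3), we integrate \eqref{V} with $B=\frac12\|\bar z\|^2$ and find $\int_Im\|v\|^2\le C(\bar md^2+Z)$. Hence
\begin{equation}\label{w3}
\min_IJ\le C(j+d\bar m)/\sqrt s .
\end{equation}

Under (A2), let $L>0$ be a Lipschitz constant of $\nabla F$. The descent lemma gives $\|\nabla\Phi(z)\|^2\le2L\Phi(z)$. Combined with \eqref{sub} at $\zeta=z+(\xi-\nabla F(z))/L$, it also gives $\|\xi'\|^2=\|\xi-\nabla F(z)\|^2\le2Le$. Let $\Pi$ be the orthogonal projection onto the range of $S$, which is closed and equals $(\ker S)^\perp$. As $Su=R-\eps z+\xi'-\nabla\Phi(z)$, we have
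\[
\|\Pi u\|\le C\|Su\|\le C\sqrt Z\quad\text{on }I .
\]
The vector $b=Su+mv=P-\eps z-\xi+\nabla F(\bar z)$ satisfies $b'=-w+m'v-\xi'$. By \eqref{we} and the Cauchy--Schwarz inequality, $\int_I\|b'\|\le Cj\sqrt{s/\bar m}$. Furthermore $m\ip v{\Pi u}=\ip b{\Pi u}$, so
\begin{align*}
\big(m\ip v{\Pi u}\big)'&=\ip{b'}{\Pi u}+\ip{Su}v+m\|\Pi v\|^2,\\
\big(\Phi(z)+\tfrac m2\|v\|^2\big)'&\le-\gamma m\|v\|^2-\ip{Su}v-\eps\ip zv,
\end{align*}
where the second line comes from \eqref{sys}. The terms $\ip{Su}v$ cancel in the sum, and Young's inequality gives
\[
\Big(\Phi(z)+\frac m2\|v\|^2+m\ip v{\Pi u}\Big)'\le-\frac{\kappa m}2\|v\|^2+\ip{b'}{\Pi u}+\frac{\eps^2\|z\|^2}{2\kappa m}.
\]
The differentiated expression is at most $CZ$ in absolute value. The last term has integral at most $Cd^2\bar m/s\le CZ$. Hence $\int_Im\|v\|^2\le C(Z+j\sqrt{sZ/\bar m})$. Since $j^2/s\le\bar mZ/s\le2j^2$, \eqref{minJ} yields
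\begin{equation}\label{w2}
\min_IJ^2\le Cj\sqrt{\bar mZ/s}\le C\big(j^{3/2}(d\bar m/s)^{1/2}+j^2/\sqrt s\big).
\end{equation}

By \eqref{w3} or \eqref{w2}, for each $\varsigma\in(0,1)$ there is $C_\varsigma$ such that $\min_IJ\le\varsigma J(s)+C_\varsigma dW(s)$ for large $s$. Also $J(8s)\le\min_IJ+C\eps(s)$ by \eqref{Jint}. We divide by $W(8s)\ge W(s)/C$ and choose $\varsigma$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
We first show that $X$ is bounded. By \eqref{Jineq}, the function $Y=J/\eps$ satisfies
\begin{equation}\label{Y}
sY'\le-\big((s-C)\sigma-k\big)Y+3k\|\bar z\| .
\end{equation}
Under (A1), \eqref{dict} gives $\liminf s\sigma>k$. So $Y$ is bounded, and so is $X\le Y$.

Under (A2) or (A3), take $B=\frac12\|\bar z\|^2$, and take $a\ge\Lambda/\eta$ large. If $s\ge a$ falls under the second alternative of Lemma \ref{window}, then $m>\eps/\eta$ on $[s,4s]$, and so $\|u\|^2\le2U$ there. By \eqref{U2}, under either alternative,
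\[
X(8s)\le\tfrac12X(s)+C\big(1+\sqrt{U(a)}\big)+C\eta X^*(4s)\qquad(s\ge a).
\]
Choose $\eta$ with $C\eta\le\frac14$, and then fix $a$. We obtain
\[
X^*(8s)\le\max\Big\{X^*(8a),\ \tfrac34X^*(8s)+C\big(1+\sqrt{U(a)}\big)\Big\},
\]
so $X$ is bounded.

In all three cases, \eqref{U2} with $B=\frac12\|\bar z\|^2$ and a fixed $\eta$ now shows that $U$ is bounded. As $V\ge\frac{\kappa m}2\|u\|^2+\frac\eps2\|z\|^2$, the trajectory is bounded. By \eqref{size} and $W\le m+\eps$, we have $\|R\|+e+m\|v\|=\mathcal O(W)$. The rates follow from \eqref{gap} and $\dot z=(\alpha-1)t^{-q}v$.
\end{proof}

For power scalings every $\rho_\nu$ is doubling, and we obtain the following.

\begin{corollary}\label{power}
Let $\beta(t)=t^r$ with $r\ge0$, and let $p\ge1+q+r$. Along every trajectory, the duality gap on bounded sets is $\mathcal O(t^{-(1+3q)/2-r})$ and $\|\dot z(t)\|=\mathcal O(t^{-(1+q)/2})$. If the gradients are Lipschitz and $K$ has closed range, these rates improve to $\mathcal O(t^{-1-q-r})$ and $\mathcal O(1/t)$.
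\end{corollary}

\begin{remark}
For $p>1+q+r$, \cite[Corollary 3.1]{SHL} gives $\Phi(z(t))=\mathcal O(t^{-2q-r})$ and $\|\dot z(t)\|=\mathcal O(t^{-q})$. Corollary \ref{power} improves both exponents for every $q\in(0,1)$.
\end{remark}

\section{Strong convergence of the trajectory to the minimal norm solution}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\beta$ be any positive nondecreasing $C^1$ function, and let $z=(x,y)$ be a trajectory of \eqref{dyn}.
\begin{itemize}
\item[\rm(i)] Suppose that $\ell>\alpha p$, or that $\ell>0$, $\nabla f$ and $\nabla g$ are Lipschitz and $K$ has closed range. Then, for every $(x^*,y^*)\in\Omega$,
\[
\lim_{t\to+\infty}\|z(t)-\bar z\|=0,\qquad \Lag(x(t),y^*)-\Lag(x^*,y(t))=o(t^{-p}),
\]
and the duality gap on bounded sets is $\mathcal O(t^{-p})$.
\item[\rm(ii)] More generally, suppose that \textup{(A1)}, \textup{(A2)} or \textup{(A3)} holds and that $\int_{t_0}^{+\infty}t^{q-p}\beta(t)dt=+\infty$. Then $\|z(t)-\bar z\|\to0$ and $\Phi(z(t))=o(\rho_\nu(t))$.
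\item[\rm(iii)] If $\liminf t^{M-p}\beta(t)>0$ for some $M\in[2q,1+q)$, then $\|z(t)-z_{c/t^p}\|=\mathcal O(t^{M-1-q})$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\ell>0$, then $\rho_{1+q}\asymp t^{-p}$ and the integral in (ii) diverges. So (i) follows from (ii) and Theorem \ref{rates}.

To prove (ii), recall from Theorem \ref{rates} that $z$ and $X$ are bounded and that $\limsup G(z(s),\zeta)\le0$ for each $\zeta$. The function $G(\cdot,\zeta)$ is convex and continuous, hence weakly lower semicontinuous. So every weak sequential cluster point $\hat z$ of the trajectory lies in $\Omega$, and therefore satisfies $\ip{\bar z}{\hat z-\bar z}\ge0$. It follows that $\liminf\ip{\bar z}{u}\ge0$.

Fix $\eta\in(0,1)$ and take $B=\eta^2$. For large $s$ we have $h+B\ge\frac12\|u\|^2$, and thus
\begin{equation}\label{Vlow}
V\ge\Phi(z)+\tfrac12(\kappa m+\eps)\|u\|^2 .
\end{equation}
We claim that $\int^{+\infty}\chi=+\infty$. If $\chi=\eps/m$ eventually, this follows from \eqref{dict}. Otherwise $\eps(s)/m(s)\ge\eta$ for arbitrarily large $s$, and $\chi\ge2^{-k}\eta$ on each of the corresponding intervals $[s,2s]$.

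By \eqref{U2}, $U_\infty=\limsup U$ is finite. Letting first $s\to+\infty$ and then $a\to+\infty$ in \eqref{U1}, we get $U_\infty\le C(\eta^2+\eta\sqrt{U_\infty})$. Hence $U_\infty\le C\eta^2$, where $C$ depends on $\sup X$ but not on $\eta$. Since $m_\eta\le(m+\eps)/\eta$, \eqref{Vlow} gives $\limsup\|u\|^2\le C\eta$. As $\eta$ is arbitrary, $\|u\|\to0$.

We turn to the gap. At large times with $m\le\eps/\eta$, we have $\Phi(z)\le V\le C\eta\eps$. At large times with $m>\eps/\eta$, \eqref{gap} and \eqref{size} give $\Phi(z)\le CW\|u\|+CW^2/m\le CW(\|u\|+\eta)$. Thus $\limsup\Phi(z)/W\le C\eta$ for every $\eta$, which proves (ii).

For (iii), let $\vartheta=(1+q-M)/(1-q)\in(0,1]$. Then $s\sigma\asymp\min\{s\eps/m,s\}\ge s^\vartheta/C$ for large $s$. By \eqref{Y}, there is $c_1>0$ such that eventually
\[
(s^\vartheta Y)'\le s^{\vartheta-1}\big(3k\|\bar z\|-c_1s^\vartheta Y\big).
\]
So $s^\vartheta Y$ is bounded, and the last estimate in \eqref{size} concludes the proof.
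\end{proof}

\begin{remark}
For any $M\le1+q$, the last condition of \eqref{old} alone gives $\ell=+\infty$, so (i) applies. For the values $M<2q$ used in \cite{SHL}, part (iii) adds the rate $\|z(t)-z_{c/t^p}\|=\mathcal O(t^{q-1})$.
\end{remark}

\begin{remark}
The order $t^{-p}$ in (i) is attained. Let $\Lag(x,y)=y(x-1)$ on $\mathbb R\times\mathbb R$, so that $\bar z=(1,0)$ and $G(z,\zeta)=\ip{R-\eps z}{z-\zeta}$. In the setting of (iii) we have $R=o(\eps)$, and hence $G(z(t),2\bar z)\sim c/t^p$.
\end{remark}

\begin{corollary}\label{all}
Fix $\alpha,q,p,c$. Strong convergence to $\bar z$ holds for all problems \eqref{PD}, all nondecreasing $\beta$ and all trajectories if and only if $p\le1+q$. For $\beta(t)=t^r$ with $r\ge0$, it holds for all problems and trajectories if and only if $p\le1+q+r$.
\end{corollary}

\begin{proof}
Let $p\le1+q$. If $\beta$ is unbounded, then $\ell=+\infty$. If $\beta$ is bounded, then (A3) holds and the integral in Theorem \ref{main}(ii) diverges. The same is true when $\beta(t)=t^r$ and $p\le1+q+r$. Both converses follow from Example \ref{ex1} below.
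\end{proof}

\section{Examples}

The first example shows that the integral in Theorem \ref{main}(ii) must diverge.

\begin{example}\label{ex1}
Suppose that $\int^{+\infty}t^{q-p}\beta(t)dt<+\infty$. Take $\mathcal X=\mathcal Y=\mathbb R$, $f=g=0$ and $K=0$, so that $\bar z=0$ and $x''+\gamma x'+(\eps/m)x=0$. Choose $a\ge s_0$ with $\int_a^{+\infty}\eps/m\le\frac12$, and consider the global solution with $x(a)=1$ and $x'(a)=0$. As long as $x>0$, we have $x'\le0$ and $x\le1$, so $(x+x')'\ge-\eps/m$. Therefore $x\ge x+x'\ge\frac12$ on $[a,+\infty)$, and $x$ does not tend to $0$.

In particular, let $\beta\equiv1$, $1+q<p<M$ and $t_0$ be large. Then \eqref{old} holds, while $\liminf\|z(t)-\bar z\|>0$. So $M$ cannot exceed $1+q$.
\end{example}

The second example shows that divergence of the integral is not sufficient, and that the condition $\ell>0$ cannot be relaxed to any lower bound of smaller order. Only $p>1+q$ is relevant, since $\ell>0$ holds automatically otherwise.

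\begin{example}\label{ex2}
Let $p>1+q$, and let $\varphi$ be positive, continuous and nonincreasing with $\varphi(t)\to0$. We construct a convex $f:\mathbb R\to\mathbb R$ with Lipschitz derivative and $\operatorname{argmin}f=[1,+\infty)$, and a nondecreasing $C^1$ function $\beta$ with
\begin{equation}\label{env}
t^{1+q-p}\beta(t)\ge\varphi(t),\qquad\int_{t_0}^{+\infty}t^{q-p}\beta(t)dt=+\infty,
\end{equation}
such that \eqref{dyn} with $K=0$ and $g=0$ has an unbounded trajectory. All solutions below start at rest from the origin, so $y\equiv0$.

Enlarging $\varphi$, we may assume $\varphi(t)\ge1/\log(2+t)$. With $r=p-1-q$, put
\[
\beta_0(t)=t_0^r\varphi(t_0)+\int_{t_0}^tr\tau^{r-1}\varphi(\tau)d\tau .
\]
Then $\beta_0\ge t^r\varphi$, $0\le t\dot\beta_0\le r\beta_0$ and $\beta_0=o(t^r)$. Every $\beta\ge\beta_0$ satisfies \eqref{env}.

Let $\bar x_n=1-2^{-n}$, $f_0=0$ and $T_0=t_0$. We choose inductively $b_n\in(0,2^{-n}]$, $T_n\ge T_{n-1}+1$ and $\beta_n$, and set
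\[
f_n(x)=f_{n-1}(x)+\tfrac{b_n}2(\bar x_n-x)_+^2 .
\]
The difference $\beta_n-\beta_{n-1}$ will be smooth, nondecreasing, zero on $[t_0,T_{n-1}]$ and eventually constant. The solution $x_n$ for the data $(f_n,\beta_n)$ will satisfy
\begin{equation}\label{ind}
x_n(T_n)>n,\qquad |x_n-x_{n-1}|\le2^{-n}\ \text{ on }[t_0,T_{n-1}].
\end{equation}

\emph{Step 1: a weak force that has no time to act.} Use the scaling $\beta_{n-1}$, for which $|m'|/m=\mathcal O(1/s)$, $s\eps/m\to0$ and $\int^{+\infty}\eps/m=+\infty$. For $b\in[0,1]$, let $x^b$ be the solution for $f_{n-1}+\frac b2(\bar x_n-\cdot)_+^2$. Fix $B>0$. Along $x^b$, form $V$ from the function $f_{n-1}$ and its minimal norm minimizer $\bar x_{n-1}$, and put $U^b=V/(\kappa m)$.

The function $f_{n-1}$ is bounded away from zero on the compact, possibly empty, set $\{h+B\le0\}$. So for large $s$ we have $\Psi\ge0$ at every point. Also $\eps'(h+B)\le\frac12|\eps'|\le\eps B$ and $|m'|/m\le\frac12$ for large $s$. The additional force adds $b(\bar x_n-x^b)_+(u+v)\le Cb(1+U^b)$ to the right-hand side of \eqref{V}. By \eqref{coer}, there is a time $a$ independent of $b$ after which
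\[
(U^b)'\le\frac\eps m\big(CB-c_0U^b\big)+\frac{Cb}m\big(1+U^b\big).
\]
Since $\int_a^s1/m\le s/m(s)$, Gronwall's inequality gives
\[
U^b(s)\le\exp\Big(\frac{Cbs}{m(s)}\Big)\Big[U^b(a)\exp\Big(-c_0\int_a^s\frac\eps m\Big)+CB+\frac{Cbs}{m(s)}\Big],
\]
and $U^b(a)$ is bounded uniformly in $b$. Take $b(s)=\sqrt{\eps(s)m(s)/s}$. Then $b(s)\to0$, $sb(s)/m(s)\to0$ and $b(s)/\eps(s)\to+\infty$. Hence $\limsup U^{b(s)}(s)\le CB$. As $B$ is arbitrary, $x^{b(s)}(s)\to\bar x_{n-1}<\bar x_n$.

We may therefore fix a large $s$, corresponding to a time $t_n\ge T_{n-1}+1$, such that $b_n=b(s)\le2^{-n}$ and the point $\hat x=x^{b_n}(s)$ satisfies
\begin{equation}\label{stored}
f_n(\hat x)>\tfrac12\eps_n(n+1)^2,\qquad \eps_n:=c/t_n^p .
\end{equation}
By continuous dependence on $b$, we may also require the second condition in \eqref{ind}.

\emph{Step 2: a steep rise of the scaling.} Add a constant $\Gamma$ to $\beta_{n-1}$ on $[t_n,+\infty)$, and use the time $\tau=\sqrt\Gamma(t-t_n)$. As $\Gamma\to+\infty$, the solution converges locally uniformly in $\tau$ to the solution of
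\[
\frac{d^2x}{d\tau^2}+\nabla f_n(x)+\eps_nx=0
\]
that starts at rest from $\hat x$. The potential $f_n(x)+\frac{\eps_n}2x^2$ is strongly convex, so this solution sweeps the whole sublevel interval determined by $\hat x$. By \eqref{stored} and $f_n(n+1)=0$, that interval contains $n+1$. So for large $\Gamma$ the solution exceeds $n$ at some time $T_n>t_n$. By continuous dependence on the coefficients in $L^1$, this persists when the jump is replaced by a smooth monotone rise on a sufficiently short interval starting at $t_n$. This defines $\beta_n$ and proves \eqref{ind}.

Finally, let $f=\lim f_n$ and $\beta=\lim\beta_n$. The derivative of $f$ is $1$-Lipschitz, $\operatorname{argmin}f=[1,+\infty)$, and $\beta=\beta_n$ on $[t_0,T_n]$. The corresponding solution is $x=\lim x_n$, and \eqref{ind} gives $x(T_n)>n-1$ for all $n$.
\end{example}

\section{Conclusion}

A lower bound on the nondecreasing time scaling is enough for system \eqref{dyn} to select the minimal norm saddle point, and the sharp order of this bound is $t^{p-1-q}$. Below that order, steep rises of the scaling can make trajectories unbounded.

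For Lipschitz gradients and closed range, any positive constant in the lower bound suffices. For general data and unrestricted scalings we need $\ell>\alpha p$, and we do not know the smallest admissible constant. Another open question is whether Proposition \ref{key} has a discrete counterpart, which would give inertial proximal primal-dual methods with arbitrary nondecreasing step sizes.

\begin{thebibliography}{99}

\bibitem{BC} H. H. Bauschke, P. L. Combettes: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011).

\bibitem{BN} R. I. Bo\c t, D.-K. Nguyen: Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals. arXiv:2406.00852 (2024).

\bibitem{CPS} R. Cominetti, J. Peypouquet, S. Sorin: Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. J. Differential Equations 245, 3753--3763 (2008).

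\bibitem{HHF} X. He, R. Hu, Y.-P. Fang: A second order primal-dual dynamical system for a convex-concave bilinear saddle point problem. Appl. Math. Optim. 89 (2024).

\bibitem{LX} H.-L. Li, Y.-B. Xiao: Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems. arXiv:2610.39133 (2026).

\bibitem{MLX} Y.-X. Ma, H.-L. Li, Y.-B. Xiao: Strong convergence of a slowly damped primal-dual dynamical system with general time-scaling, Tikhonov regularization and implicit Hessian damping. arXiv:2611.01538 (2026).

\bibitem{MS} R. D. C. Monteiro, B. F. Svaiter: On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J. Optim. 20, 2755--2787 (2010).

\bibitem{SHL} X. Sun, L. He, X.-J. Long: Tikhonov regularized inertial primal-dual dynamics for convex-concave bilinear saddle point problems. arXiv:2409.05301 (2024).

\bibitem{SHL2} X. Sun, L. He, X.-J. Long: Inertial primal-dual dynamics with Hessian-driven damping and Tikhonov regularization for convex-concave bilinear saddle point problems. arXiv:2412.05931 (2024).

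\bibitem{ZZ} B. Zhang, X. Zhang: Tikhonov-regularized second-order primal-dual dynamics for convex-concave bilinear saddle point problems. arXiv:2601.23120 (2026).

\bibitem{Ball} Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm. arXiv:2612.10930 (2026).

\end{thebibliography}

\end{document}
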